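# Blackwell Approachability of Generic Polyhedra: The Optimal Rate Is $1/n$, $(\log n)/n$ or $n^{-2/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers how fast the average payoff of a repeated vector-valued game can be driven to a tight target, that is, an approachable target with no slack. Blackwell's rate $n^{-1/2}$ is optimal in the worst case, and conditions for the rate $1/n$ are known. For payoffs evaluated at mixed actions, it is shown that Blackwell's rate is almost never optimal. In every finite game and every dimension, almost every tight polyhedral target has optimal rate $O(1/n)$, $\Theta((\log n)/n)$ or $\Theta(n^{-2/3})$, and an explicit test on the one-shot game decides which. Furthermore, when the target is randomly perturbed at scale $\sigma$ and then tightened again, a primal-dual algorithm attains the expected rate $O(m\sigma^{-1/3}n^{-2/3})$ in dimension $m$, uniformly over bounded games. The dependence on $n$ and $\sigma$ is optimal.

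## I. Introduction

Blackwell approachability [1] is a basic model of online learning with several objectives. A learner plays a vector-valued game against Nature and wants the average payoff to converge to a target set. The model underlies no-regret learning [2], multiobjective online optimization [3] and gradient equilibrium [4]. Every approachable convex set can be approached at rate $n^{-1/2}$, but this worst-case guarantee does not identify the optimal rate of a given instance.

The closest work on this question is that of Mannor and Perchet [5]. They give geometric conditions under which a target is *fast*, with rate $1/n$, or *slow*, with rate $n^{-1/2}$. For example, a polytope that is approachable with pure actions is fast. In the related setting of repeated games with incomplete information, Zamir [6] found error terms of order $1/n$, $(\log n)/n$ and $n^{-1/2}$ at a known final round. For almost-fair games of that kind, Sandomirskiy [7] obtained $1/n$ when finitely many mixed actions solve all the non-revealing games, and $n^{-1/2}$ otherwise under a uniqueness condition. However, to our knowledge, existing results do not determine the rate of a typical approachability problem.

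The question is only nontrivial for *tight* targets. A target with slack is fast, and a target beyond the tight level is not approachable. Tight targets arise whenever the learner asks for the best guarantee it can secure. We therefore draw the position of the target at random and then remove all slack. Our contributions are as follows:

- We classify the optimal rates of tight polyhedral targets in every finite game, outside a lower-dimensional set of targets. The rate is $n^{-2/3}$ where the frontier of approachable targets is curved. Where it is flat, the sign of one explicit quantity decides between $(\log n)/n$ and $1/n$. A single $4\times2$ game exhibits all three rates.

- We prove a smoothed bound of order $m\sigma^{-1/3}n^{-2/3}$, which also covers non-polyhedral targets and does not depend on the numbers of actions. A lower bound matches it in $n$ and $\sigma$.

Several ingredients have precedents. The algorithm follows the reduction from approachability to online linear optimization [2], [8]. Its analysis offsets the second-order term of a potential by a negative drift, as is done under a uniform Slater condition in [9] and, for adversarial contexts, in [10]. Here that margin vanishes. Lem. 1 is a continuous relative of isolation lemmas [11], and generic quadratic growth is familiar in optimization [12]. The exponent $1/3$ for cumulative error also underlies the Berry–Gallager trade-off for stochastic queues [13].

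## II. Problem Formulation

Let $I$ and $J$ be finite sets and let $u:I\times J\to\mathbb R^m$, extended bilinearly. In round $t$, the learner chooses $x_t\in\Delta(I)$ as a function of the past. Nature then chooses $y_t\in\Delta(J)$, which is revealed, and the payoff is $u(x_t,y_t)$. This is the deterministic model used in [2], in which no sampling noise is added to the payoff.

**Assumption 1.** The targets have the form
$$\mathcal C(b,\alpha)=\{z:N(z-b)\le\alpha\},\qquad N(z)=\max_{\lambda\in\Lambda}\lambda\cdot z,$$
where $\Lambda$ is a nonempty compact convex subset of the unit $\ell_1$ ball.

The simplex $\Lambda=\Delta_m$ gives the orthants $\{z\le b+\alpha\mathbf 1\}$. Any polyhedron $\{z:Gz\le b\}$ reduces to this case by replacing $u$ with $Gu$. Taking $\Lambda$ to be a scaled polar of a convex body gives the translates and dilates of that body.

Define
$$v(\lambda)=\min_{x\in\Delta(I)}\max_{j\in J}\lambda\cdot u(x,j),\qquad f(b)=\max_{\lambda\in\Lambda}\{v(\lambda)-\lambda\cdot b\}.\tag{1}$$
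By Blackwell's theorem, $\mathcal C(b,\alpha)$ is approachable exactly when $\alpha\ge f(b)$. We call $\mathcal C(b,f(b))$ the *tight target at $b$*. The function $f$ is convex, and $-\lambda\in\partial f(b)$ for every maximizer $\lambda$ in (1).

## III. Performance Metric

Let $S_n=\sum_{t\le n}(u(x_t,y_t)-b)$. We are interested in the cumulative excess and its minimax value,
$$\mathcal E_n=N(S_n)-nf(b),\qquad \mathcal V_b(T)=\inf_{\text{learner}}\ \sup_{\text{Nature}}\ \max_{0\le n\le T}\mathcal E_n.\tag{2}$$
For both families of targets above, $\mathcal E_n^+/n$ is within constant factors of the distance from the average payoff to the tight target. For polyhedra this is Hoffman's bound [14].

If one strategy guarantees $\mathcal E_n\le g(n)$ for all $n$, with $g$ nondecreasing, then $\mathcal V_b\le g$. The converse also holds up to a constant.

**Proposition 1.** *If $\mathcal V_b$ is unbounded, a single strategy guarantees $\mathcal E_n\le\max\{1,4\mathcal V_b(n)\}$ for all $n$.*

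*Proof.* Play in epochs $k=0,1,\dots$ of lengths $T_k=\max\{T:\mathcal V_b(T)<2^k\}$, keeping the excess within epoch $k$ at most $2^k$. If round $n$ lies in epoch $k\ge1$, then $n>T_{k-1}$, so $\mathcal V_b(n)\ge2^{k-1}$. Subadditivity of $N$ gives $\mathcal E_n\le2^{k+1}\le 4\mathcal V_b(n)$. ∎

In the bounded case below, our strategy does not use the horizon. Thus $\mathcal V_b(n)/n$ is the optimal rate of approachability.

## IV. Geometry of Tight Targets

For $p\in\{1,2\}$, we say that $b$ has *margin $c\in(0,1]$ of order $p$* if some $\lambda^*\in\Lambda$ satisfies
$$v(\lambda)-\lambda\cdot b\le f(b)-c\|\lambda-\lambda^*\|_\infty^p\qquad\text{for all }\lambda\in\Lambda.\tag{3}$$
Let $c(b)$ be the largest margin of order 2, or $0$ if there is none. Although $v$ need not be concave, a random target has such a margin.

**Lemma 1.** *If the coordinates of $b$ are independent with densities at most $1/\sigma$, then $\mathbb P(c(b)<s)\le8ms/\sigma$ for all $s\in(0,1]$.*

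*Proof.* Fix all coordinates except $b_k=t$, and write $F(t)=f(b)$. The function $F$ is convex with slopes in $[-1,1]$, so $F''$ is a measure of mass at most 2. Call $t$ *good* if every closed interval $Q\ni t$ has $F''(Q)\le|Q|/(2s)$.

By the one-dimensional Hardy–Littlewood inequality, the uncentered maximal function of a measure of mass $M$ exceeds $a$ on a set of length at most $2M/a$. The points that are not good therefore have total length at most $8s$.

Let $t$ be good and let $\lambda^*$ be a maximizer in (1). Then $F'(t)=-\lambda_k^*$, and for all $h\in\mathbb R$ and $\lambda\in\Lambda$,
$$v(\lambda)-\lambda\cdot b\le F(t+h)+h\lambda_k\le f(b)+h(\lambda_k-\lambda_k^*)+\frac{h^2}{4s}.$$
For $h=-2s(\lambda_k-\lambda^*_k)$, the right side equals $f(b)-s(\lambda_k-\lambda_k^*)^2$. A union bound over $k$ completes the proof. ∎

For the rest of this section, let $\Lambda=\Delta_m$. Norms without a subscript are Euclidean.

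We call $b$ **curved** if $f$ is $C^3$ near $b$, $\nabla^2f(b)\ne0$, and the following regularity condition holds near $b$. Writing $\lambda(b')=-\nabla f(b')$, Nature has an optimal action $y(b')$ in the scalar game $\lambda(b')\cdot u$ that is $C^2$ in $b'$. Moreover, the supports of $\lambda(b')$ and $y(b')$, and the set of rows that are best replies to $y(b')$, do not depend on $b'$.

We call $b$ **flat** if $f$ is affine near $b$. At a flat or curved point, put $\lambda^*=-\nabla f(b)$, $K=\operatorname{supp}\lambda^*$, and
$$H=\{\theta\in\mathbb R^m:\ \theta\cdot\mathbf 1=0,\ \theta_k=0\text{ for }k\notin K\}.$$
Let $X^*$ be the learner's set of optimal actions in $\lambda^*\cdot u$. Let $J^*$ consist of the columns $j$ with $\lambda^*\cdot u(x,j)=v(\lambda^*)$ for all $x\in X^*$. At a flat point, define
$$\mu(b)=\max_{\theta\in H,\ \|\theta\|=1}\ \min_{x\in X^*}\ \max_{j\in J^*}\ \theta\cdot(u(x,j)-b),\tag{4}$$
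with $\mu(b)=-\infty$ if $H=\{0\}$. Intuitively, $\mu(b)<0$ means that the learner can correct any imbalance among the binding constraints without leaving $X^*$.

**Lemma 2.** *Outside a semialgebraic set of dimension at most $m-1$, every $b\in\mathbb R^m$ is either curved, or flat with $\mu(b)\ne0$.*

*Proof.* We use the following standard facts [15]. Sets defined by first-order formulas over the real field are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is $C^3$ outside a closed semialgebraic set with empty interior. Finally, a semialgebraic subset of $\mathbb R^m$ with empty interior, such as the boundary of a semialgebraic set, has dimension less than $m$.

Remove the nonsmooth points of $f$, choose a semialgebraic selection $y(\cdot)$, and remove its nonsmooth points. The two supports, the best-reply set, and whether $\nabla^2f=0$ divide the remaining points into finitely many semialgebraic sets. After their boundaries are removed, every point is curved or flat.

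If $b$ is flat, $\mu(b)=0$ and $\theta$ attains (4), then $\mu(b-t\theta)\ge t$ for small $t>0$. The semialgebraic set of such $b$ therefore has empty interior. ∎

## V. Algorithm and Theoretical Guarantees

Alg. 1 takes the quantities $\lambda^*,c,p$ from (3) and a width $\rho>0$. Its regularizer is
$$\psi(\lambda)=\sum_{k=1}^m\phi(\lambda_k-\lambda_k^*),\qquad \phi''(\delta)=\frac{24m}{c\,(|\delta|+\rho)^p},\qquad\phi(0)=\phi'(0)=0.\tag{5}$$

> **Algorithm 1: Approachability with a vanishing margin.**
> Set $S_0=0$. For $t=1,2,\dots$:
> 1. **Dual step:** $\lambda_t=\arg\max_{\lambda\in\Lambda}\{\lambda\cdot S_{t-1}-\psi(\lambda)\}$.
> 2. **Primal step:** play $x_t\in\arg\min_x\max_j\lambda_t\cdot u(x,j)$.
> 3. Observe the payoff and set $S_t=S_{t-1}+u(x_t,y_t)-b$.

The effective step size $1/\phi''$ is small near $\lambda^*$, where there is no margin to pay for movement, and it grows with the margin. Finding $\lambda^*$ and $c$ is an offline, possibly nonconvex problem, and we make no claim about its running time.

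**Theorem 1.** *Let Assumption 1 hold and let $u$ take values in $[-1,1]^m$. If $b\in[-1,1]^m$ has independent coordinates with densities at most $1/\sigma$, then*
$$\mathbb E\Big[\sup_{T\ge1}\frac{\mathcal V_b(T)}{T^{1/3}}\Big]\le\frac{147\,m}{\sigma^{1/3}}.$$
*Consequently, in every finite game, $\mathcal V_b(T)=O(T^{1/3})$ for almost every $b\in\mathbb R^m$.*

**Theorem 2.** *Let $\Lambda=\Delta_m$ and consider any finite game. The rates in Tab. I hold as $T\to\infty$, with constants depending on $u$ and $b$. The three cases cover all $b$ outside a semialgebraic set of dimension at most $m-1$.*

**Table I: Optimal rates for tight polyhedral targets.**

| Geometry at $b$ | $\mathcal V_b(T)$ | Optimal rate |
|---|---|---|
| Curved | $\Theta(T^{1/3})$ | $\Theta(n^{-2/3})$ |
| Flat, $\mu(b)>0$ | $\Theta(\log T)$ | $\Theta((\log n)/n)$ |
| Flat, $\mu(b)<0$ | $O(1)$ | $O(1/n)$ |

***Proof Sketch.*** Alg. 1 turns margins of order 2 and 1 into excess $O(T^{1/3})$ and $O(\log T)$. At a curved point, differentiating the equilibrium equations twice shows that Nature can inject fluctuations of constant size. Confining them to a range $R$ costs order $1/R^2$ per round, which forces $R^3\gtrsim T$. At a flat point with $\mu>0$, Nature builds up an imbalance until the learner concedes a gain of at least $e^{-O(R)}$, and then repeats. When $\mu<0$, a bounded nonsmooth regularizer yields a potential that never increases. Complete proofs are in the Appendix.

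**Remark 1.** Shifting $b$ is equivalent to shifting $u$. By Fubini's theorem, for almost every payoff array, the best guaranteed bound on the largest coordinate of the average payoff is approached at one of the three rates in Tab. I.

**Remark 2.** Regret minimization is an exceptional instance. There $v=0$ on $\Delta_m$ and $f(b)=\max_k(-b_k)$, so the usual target $b=0$ lies at a kink of $f$. Thm. 2 is thus consistent with the classical $\sqrt T$ lower bound.

## VI. Examples

In both examples, the pure actions are signs or pairs of signs, and mixed actions are represented by their means. The payoff is $u=(xy+z,\ xy-z)$ for a linear function $z$, and $\Lambda=\Delta_2$. Adding a multiple of $\mathbf 1$ to $b$ does not change $\mathcal V_b$, so we take $b=(\beta,-\beta)$. With $\lambda=(\frac{1+\theta}2,\frac{1-\theta}2)$ and $\theta\in[-1,1]$, we have $\lambda\cdot(u-b)=xy+\theta(z-\beta)$.

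### A. All Three Rates in One Game

The learner chooses $(x,x')\in[-1,1]^2$, Nature chooses $y\in[-1,1]$, and $z=x+y+2x'$. Then $v=-\theta^2-2|\theta|$, Nature's action $y=-\theta$ is optimal, and
$$f(b)=\begin{cases}0,&|\beta|\le2,\\(|\beta|-2)^2/4,&2\le|\beta|\le4,\\|\beta|-3,&|\beta|\ge4.\end{cases}$$
For $|\beta|<2$, we have $X^*=\{x=0\}$ and $J^*=\{\pm1\}$, so $\mu(b)=\sqrt2(|\beta|-1)$. By Thm. 2, the optimal rate is $O(1/n)$ for $|\beta|<1$ or $|\beta|>4$. It is $\Theta((\log n)/n)$ for $1<|\beta|<2$, and $\Theta(n^{-2/3})$ for $2<|\beta|<4$.

### B. Sharpness of the Smoothed Bound

Now let $x,y\in[-1,1]$ and $z=\sigma x+y$.

**Proposition 2.** *There is a universal $c_0>0$ such that $\mathcal V_b(T)\ge c_0(T/\sigma)^{1/3}$ whenever $T^{-1/2}\le\sigma\le1$ and $|\beta|\le\sigma/2$.*

This covers every $b\in[-\sigma/2,\sigma/2]^2$. After dividing $u$ and $b$ by 3, it shows that Thm. 1 is optimal in $T$ and $\sigma$ throughout the range where $(T/\sigma)^{1/3}\le\sqrt T$.

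## VII. Conclusion

This paper determined the optimal approachability rate of almost every tight polyhedral target in every finite game. Three rates occur, the one-shot game distinguishes them, and each is faster than Blackwell's. A smoothed bound makes the $n^{-2/3}$ guarantee uniform over bounded games. The results do not classify the exceptional targets or cover sampled actions, whose noise can restore the $n^{-1/2}$ rate. We also do not determine the optimal dependence on $m$ in Thm. 1.

## Appendix

We prove the upper bounds first, then the lower bounds, and finally combine them.

### A. Upper Bounds

**Lemma 3.** *Let $u$ and $b$ take values in $[-1,1]^m$, let (3) hold, and let $0<\rho\le m/c$. Then Alg. 1 guarantees $\mathcal E_n\le c\rho^pn+2\phi'(2)$ for all $n$. In particular,*
$$\mathcal V_b(T)\le49\Big(\frac{m^2T}{c}\Big)^{1/3}\ \text{ if }p=2,\qquad\mathcal V_b(T)\le1+\frac{48m}c\log(1+2T)\ \text{ if }p=1.$$

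*Proof.* Let $\Phi(S)=\max_{\lambda\in\Lambda}\{\lambda\cdot S-\psi(\lambda)\}$, so that $\Phi(0)=0$. Put $A=24m/c$, $\delta=\lambda_t-\lambda^*$ and $z_t=u(x_t,y_t)-b\in[-2,2]^m$. First-order optimality of $\lambda_t$ gives
$$\Phi(S_t)-\Phi(S_{t-1})\le\lambda_t\cdot z_t+\sum_{k=1}^m\sup_{h\in\mathbb R}\{2|h|-D_k(h)\},$$
where $D_k(h)=\phi(\delta_k+h)-\phi(\delta_k)-h\phi'(\delta_k)$.

Fix $k$ and put $s=|\delta_k|+\rho\le3m/c$. On $[-s,s]$, we have $D_k''\ge a:=A/(2s)^p$. For both values of $p$, the choice of $A$ gives $2/a\le s$. Hence $|D_k'(h)|\ge2$ whenever $|h|\ge2/a$, and the supremum is attained in $[-2/a,2/a]$. It is therefore at most
$$\sup_h\{2|h|-ah^2/2\}=\frac2a\le\frac{16}A\big(|\delta_k|^p+\rho^p\big).$$

The primal step and (3) give $\lambda_t\cdot z_t\le f(b)-c\|\delta\|_\infty^p$. Since $16m/A\le c$,
$$\Phi(S_t)-\Phi(S_{t-1})\le f(b)+c\rho^p.$$
Also $N(S)\le\Phi(S)+\max_\Lambda\psi$, and $\max_\Lambda\psi\le2\phi'(2)$ because $\|\lambda-\lambda^*\|_1\le2$. This proves the first claim.

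For $p=2$, use $\phi'(2)\le A/\rho$ and take $\rho=(m/(c^2T))^{1/3}$. For $p=1$, use $\phi'(2)=A\log(1+2/\rho)$ and take $\rho=1/T$. ∎

**Normalization.** In Lem. 4–6, $\Lambda=\Delta_m$, and we replace $u$ by $u-b-f(b)\mathbf 1$ and $b$ by $0$. This preserves the excess, the optimal actions, flatness, curvedness and $\mu$. We then have
$$f(0)=0,\qquad v(\lambda^*)=0,\qquad\mathcal E_n=\max_kS_{n,k}.$$
In these lemmas, $C$ denotes constants that depend only on the game and the target.

For all $h$ and all $\lambda\in\Delta_m$, (1) gives $v(\lambda)\le f(h)+\lambda\cdot h$. At a curved point, take $h=-t(\lambda-\lambda^*)$ with a small fixed $t>0$, and use $f(h)\le-\lambda^*\cdot h+C\|h\|^2$. At a flat point, take $h=-t(\lambda-\lambda^*)/\|\lambda-\lambda^*\|$, and use $f(h)=-\lambda^*\cdot h$. For some $c>0$, we obtain
$$v(\lambda)\le-c\|\lambda-\lambda^*\|^2\ \text{ (curved)},\qquad v(\lambda)\le-c\|\lambda-\lambda^*\|\ \text{ (flat)}.\tag{6}$$

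The next proof uses the invariant-function method from repeated games with incomplete information (see [7]), with a different function.

**Lemma 4.** *At a flat point with $\mu<0$, one strategy keeps $\mathcal E_n$ bounded above uniformly in $n$.*

*Proof.* Let $\nu(z)=\sum_{k\notin K}z_k$. Let $\Sigma$ be the compact set of unit vectors that have coordinate sum zero and are nonnegative outside $K$. The case $m=1$ is trivial, so we can write points of the simplex as $\lambda=\lambda^*+re$ and $\lambda'=\lambda^*+r'e'$, with $r,r'\ge0$ and $e,e'\in\Sigma$. Define the continuous convex function
$$\chi(\lambda)=r+r^2+\nu(\lambda)\log\nu(\lambda).$$
Set $D(\lambda',\lambda)=r'$ if $r=0$, and otherwise set
$$D(\lambda',\lambda)=\tfrac12r'\|e'-e\|^2+\|\lambda'-\lambda\|^2+\big(\sqrt{\nu(\lambda')}-\sqrt{\nu(\lambda)}\big)^2.$$

Every random $\lambda'\in\Delta_m$ with mean $\lambda$ satisfies
$$\mathbb E\chi(\lambda')-\chi(\lambda)\ge\mathbb ED(\lambda',\lambda).\tag{7}$$
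For $r=0$, this follows from Jensen's inequality. For $r>0$, the first two terms of $\chi$ give the first two terms of $D$ with equality. For the third, use $a'\log(a'/a)-a'+a\ge(\sqrt{a'}-\sqrt a)^2$ if $a=\nu(\lambda)>0$. If $\nu(\lambda)=0$, then $\nu(\lambda')=0$ almost surely.

We claim that there is a constant $A$ such that each $\lambda$ admits an action $x$ with
$$\lambda'\cdot u(x,j)\le A\,D(\lambda',\lambda)\qquad\text{for all }\lambda'\in\Delta_m,\ j\in J.\tag{8}$$

Since $\mu<0$, each unit $\theta\in H$ admits $x\in X^*$ with $\theta\cdot u(x,j)<0$ for all $j\in J^*$. By the definition of $J^*$ and averaging, some point of $X^*$ makes $\lambda^*\cdot u(\cdot,j)<0$ for all $j\notin J^*$. Moving $x$ slightly toward that point gives both sets of strict inequalities.

The unit sphere of $H$ is $\{e\in\Sigma:\nu(e)=0\}$. By compactness, there is $\gamma>0$ such that every $e\in\Sigma$ with $\nu(e)\le\gamma$ admits $x\in X^*$ with
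$$e\cdot u(x,j)\le-\gamma\ \ (j\in J^*),\qquad\lambda^*\cdot u(x,j)\le-\gamma\ \ (j\notin J^*).\tag{9}$$

Let $L>0$ bound $\|u\|$. We check (8) in four cases, using $Lt-a\le L^2t^2/(4a)$ for $a>0$.

**Case 1: $r=0$.** Any $x\in X^*$ gives $\lambda'\cdot u(x,j)\le Lr'$.

**Case 2: $r\ge\gamma/(2L)$.** Take $x$ optimal in $\lambda\cdot u$. By (6),
$$\lambda'\cdot u(x,j)\le L\|\lambda'-\lambda\|-\frac{c\gamma}{2L}\le C\|\lambda'-\lambda\|^2.$$

**Case 3: $0<r<\gamma/(2L)$ and $\nu(e)\le\gamma$.** Take $x$ from (9). For $j\in J^*$,
$$\lambda'\cdot u(x,j)=r'e'\cdot u(x,j)\le r'(L\|e'-e\|-\gamma)\le Cr'\|e'-e\|^2.$$
For $j\notin J^*$, we have $\lambda'\cdot u(x,j)\le L\|\lambda'-\lambda\|-\gamma/2\le C\|\lambda'-\lambda\|^2$.

**Case 4: $r>0$ and $\nu(e)>\gamma$.** Take $x$ optimal in $\lambda\cdot u$. By (6),
$$\lambda'\cdot u(x,j)\le B:=L\|r'e'-re\|-cr.$$
Also,
$$D\ge D_0:=\tfrac12r'\|e'-e\|^2+\big(\sqrt{r'\nu(e')}-\sqrt{r\nu(e)}\big)^2.$$
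Both $B$ and $D_0$ are continuous in $(r,r',e,e')$ and homogeneous of degree one in $(r,r')$. Consider the compact set on which $r+r'=1$, $\nu(e)\ge\gamma$ and $B\ge0$. A zero of $D_0$ there would force $r=r'=1/2$ and $e=e'$, giving $B=-c/2<0$. So $D_0$ is bounded away from zero on this set, and homogeneity gives $B\le CD_0$. This proves (8).

Now let $\Phi(S)=\max_{\lambda\in\Delta_m}\{\lambda\cdot S-A\chi(\lambda)\}$. By the minimax theorem, with $P$ ranging over distributions of $(\lambda',j)$,
$$\min_x\max_j\Phi(S+u(x,j))=\max_P\min_x\mathbb E_P\big[\lambda'\cdot(S+u(x,j))-A\chi(\lambda')\big].$$
Given $P$, put $\lambda=\mathbb E_P\lambda'$ and take $x$ from (8). By (7), the expectation is at most $\lambda\cdot S-A\chi(\lambda)\le\Phi(S)$.

The learner can thus keep $\Phi(S_n)$ nonincreasing against pure columns, and by convexity against mixed ones. Hence $\mathcal E_n\le\Phi(0)+A\max\chi=A(\max\chi-\min\chi)$. ∎

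### B. Lower Bounds

If $\max_kS_k\le R$ with $R\ge0$, then $\lambda_k^*(R-S_k)\le R-\lambda^*\cdot S$ for every $k$. Consequently,
$$|\theta\cdot S|\le C\|\theta\|\big(R+(\lambda^*\cdot S)^-\big)\qquad\text{for all }\theta\in H,\tag{10}$$
where $a^-=\max\{-a,0\}$.

**Lemma 5.** *At a curved point, suppose a strategy guarantees $\mathcal E_n\le R$ for all $n\le T$, where $R\ge1$. Then $T\le CR^3$.*

*Proof.* Choose $h$ with $\kappa=h^\top\nabla^2f(0)h>0$, and put $F(s)=f(sh)$. Let dots denote derivatives of $s\mapsto\lambda(sh)$ and $s\mapsto y(sh)$ at zero, and write $y^*=y(0)$. Since supports are constant, $\dot\lambda,\ddot\lambda\in H$. Likewise, $\dot y,\ddot y$ lie in the space $Y$ of zero-sum vectors supported on $\operatorname{supp}y^*$.

Every best-reply row $i$ satisfies, for small $s$,
$$\lambda(sh)\cdot u(i,y(sh))=v(\lambda(sh))=F(s)-sF'(s).$$
Differentiating once and twice gives
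$$\begin{aligned}\dot\lambda\cdot u(i,y^*)+\lambda^*\cdot u(i,\dot y)&=0,\\ \ddot\lambda\cdot u(i,y^*)+2\dot\lambda\cdot u(i,\dot y)+\lambda^*\cdot u(i,\ddot y)&=-\kappa.\end{aligned}\tag{11}$$

For $x\in\Delta(I)$, let $w(x)$ be the orthogonal projection of $(\lambda^*\cdot u(x,j))_{j\in J}$ onto $Y$. Thus $\lambda^*\cdot u(x,y')=w(x)\cdot y'$ for $y'\in Y$. Define
$$\varepsilon(x)=\lambda^*\cdot u(x,y^*)\ge0,\qquad r(x)=\sqrt{\varepsilon(x)+\|w(x)\|^2},\qquad q(x)=\dot\lambda\cdot u(x,\dot y).$$
The mass that $x$ places outside the best-reply rows is at most $C\varepsilon(x)\le Cr(x)$. Averaging (11) therefore yields
$$|\dot\lambda\cdot u(x,y^*)|\le Cr(x),\qquad|\ddot\lambda\cdot u(x,y^*)+2q(x)+\kappa|\le Cr(x).\tag{12}$$

Write $w_t,\varepsilon_t,r_t,q_t$ for the values at $x_t$. Let $\xi_t$ be independent uniform signs, and let Nature play
$$y_t=y^*+\eta w_t+\eta\xi_t\dot y.$$
The constant $\eta\in(0,1]$ is small enough that $y_t\in\Delta(J)$ always. We examine $S_n$ in three directions.

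*Direction $\lambda^*$.* We have
$$\lambda^*\cdot u(x_t,y_t)=\varepsilon_t+\eta\|w_t\|^2+\eta\xi_tw_t\cdot\dot y.$$
Hence $R\ge\lambda^*\cdot S_n\ge\eta\sum_{t\le n}r_t^2+M_n$, where $M_n=\eta\sum_{t\le n}\xi_tw_t\cdot\dot y$ is a martingale. Taking expectations gives $\sum_{t\le T}\mathbb Er_t^2\le CR$, and then $\mathbb EM_n^2\le CR$. Since $(\lambda^*\cdot S_n)^-\le|M_n|$, (10) gives
$$\sum_{t\le T}\mathbb Er_t^2\le CR,\qquad\mathbb E(\dot\lambda\cdot S_n)^2+\mathbb E(\ddot\lambda\cdot S_n)^2\le CR^2\quad(n\le T).\tag{13}$$

*Direction $\ddot\lambda$.* By (12), the conditional mean of $\ddot\lambda\cdot u(x_t,y_t)$ is within $Cr_t$ of $-\kappa-2q_t$. Put $Q=\sum_{t\le T}\mathbb Eq_t^2$. Summing, and using (13) and Cauchy–Schwarz,
$$\kappa T\le2\sqrt{TQ}+C\sqrt{TR}+CR.$$
Therefore $T\le C(Q+R)$.

*Direction $\dot\lambda$.* By (12), the process $Z_n=\dot\lambda\cdot S_n$ has increments $d_t+\eta\xi_tq_t$, where $d_t$ and $q_t$ are predictable and $|d_t|\le Cr_t$. Thus
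$$\mathbb EZ_T^2=\sum_{t\le T}\mathbb E\big[2Z_{t-1}d_t+d_t^2+\eta^2q_t^2\big].$$
By (13) and Cauchy–Schwarz, $Q\le CR^2+C\sqrt{TR^3}$.

Combining the last two bounds gives $T\le CR^2+C\sqrt{TR^3}$, so $T\le CR^3$. ∎

**Lemma 6.** *At a flat point with $\mu>0$, suppose a strategy guarantees $\mathcal E_n\le R$ for all $n\le T$, where $R\ge1$. Then $T\le e^{CR}$.*

*Proof.* Let $g(x)=\max_j\lambda^*\cdot u(x,j)$. This function is nonnegative and vanishes exactly on $X^*$.

By strict complementarity for matrix games [16], Nature has an optimal action $y^*$ in $\lambda^*\cdot u$ whose support is exactly $J^*$. Put $B=1/\min_{j\in J^*}y_j^*$. Since $\lambda^*\cdot u(x,y^*)\ge0$,
$$\lambda^*\cdot u(x,j)\ge-Bg(x)\qquad\text{for all }x\text{ and all }j\in J^*.\tag{14}$$

Let $\theta$ attain (4). By compactness, there is $\tau\in(0,1]$ such that $g(x)\le\tau$ implies $\theta\cdot u(x,j)\ge\mu/2$ for some $j\in J^*$. By (10), there is a constant $C_0$ with $|\theta\cdot S_n|\le C_0R$ whenever $n\le T$ and $\lambda^*\cdot S_n\ge-1$. Set
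$$\ell=\lfloor4C_0R/\mu\rfloor+1,\qquad\tau_s=\tau(1+B)^{s-\ell}\quad(0\le s\le\ell).$$

Nature plays in phases. At step $s=0,\dots,\ell-1$ of a phase, if $g(x_t)\ge\tau_s$, it plays a column attaining $g(x_t)$ and ends the phase. Otherwise it *pushes*, by playing $j\in J^*$ with $\theta\cdot u(x_t,j)\ge\mu/2$.

By (14), the first $s$ pushes lower $\lambda^*\cdot S$ by at most $B\sum_{i<s}\tau_i=\tau_s-\tau_0$. Each completed phase therefore raises $\lambda^*\cdot S$ by at least $\tau_0$, and $\lambda^*\cdot S\ge-1$ throughout.

A run of $\ell$ pushes would raise $\theta\cdot S$ by more than $2C_0R$, which is impossible. So each phase lasts at most $\ell$ rounds. Since $\lambda^*\cdot S_n\le R$, at most $R/\tau_0$ phases are completed. Hence $T\le\ell(1+R/\tau_0)\le e^{CR}$. ∎

### C. Proof of Thm. 1

Lem. 3 gives $\sup_T\mathcal V_b(T)/T^{1/3}\le49m^{2/3}c(b)^{-1/3}$. Put $a=(8m/\sigma)^{1/3}$. A density on $[-1,1]$ forces $\sigma\le2$, so $a\ge1$. By Lem. 1,
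$$\mathbb E\,c(b)^{-1/3}\le a+\int_a^\infty\frac{a^3}{t^3}\,dt=3\Big(\frac m\sigma\Big)^{1/3}.$$
This proves the inequality. For the last claim, take $b$ uniform on an arbitrarily large cube, and scale $u$ and $b$ into $[-1,1]^m$ by a common factor. This scales $\mathcal V_b$ by the same factor. ∎

### D. Proof of Thm. 2

Lem. 2 shows that the three cases cover the stated set. After rescaling, (6) and Lem. 3 give $O(T^{1/3})$ at curved points and $O(\log T)$ at flat points. Lem. 4 gives $O(1)$ when $\mu<0$. Lem. 5 and Lem. 6, applied with $R=\mathcal V_b(T)+1$, give the matching lower bounds. ∎

### E. Proof of Prop. 2

In this proof, $C$ denotes universal constants. Here $v=-\sigma\theta^2$, so the maximizer in (1) is $\theta^*=-\beta/(2\sigma)\in[-\frac14,\frac14]$, and $f(b)=\sigma(\theta^*)^2$. Put $\tilde x=x+\theta^*$ and $\tilde y=y+\sigma\theta^*$, and define
$$A_n=\sum_{t\le n}\tilde x_t\tilde y_t,\qquad Z_n=\sum_{t\le n}(\sigma\tilde x_t+\tilde y_t).$$
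Direct substitution gives
$$\mathcal E_n=A_n+|Z_n|-\theta^*Z_n\ge A_n+\tfrac34|Z_n|.$$

Suppose the learner guarantees $\mathcal E_n\le R$ for $n\le T$. Let Nature play $\tilde y_t=(\sigma\tilde x_t+\xi_t)/4$ with independent uniform signs $\xi_t$. This is allowed because $|y_t|\le13/16$. Then
$$A_n=\frac\sigma4\sum_{t\le n}\tilde x_t^2+M_n,\qquad M_n=\frac14\sum_{t\le n}\xi_t\tilde x_t.$$
Taking expectations in $A_T\le R$ gives $P:=\sum_{t\le T}\mathbb E\tilde x_t^2\le4R/\sigma$. Since $|Z_n|\le\frac43(R-M_n)$ and $\mathbb EM_n^2\le P/16$, we also have
$$W:=\max_{n\le T}\mathbb EZ_n^2\le C(R^2+R/\sigma).$$

The increments of $Z_n$ are $(5\sigma\tilde x_t+\xi_t)/4$. Expanding $\mathbb EZ_T^2$ and applying Cauchy–Schwarz gives $T/16\le W+\frac52\sigma\sqrt{TWP}$. Hence
$$T\le CW(1+\sigma^2P)\le C(R^2+R/\sigma+\sigma R^3).$$
It follows that $R\ge c_0\min\{\sqrt T,\ \sigma T,\ (T/\sigma)^{1/3}\}$. For $\sigma\ge T^{-1/2}$, the minimum is $(T/\sigma)^{1/3}$. ∎
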